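# Dynamic Pricing and Learning with Unknown Long-term Price Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller whose customers compare the current price with a weighted average of past prices. Regret $\widetilde O(\sqrt T)$ is known to be achievable when the weights are known to be equal, as in the long-term reference model of Agrawal and Tang, and when they are unknown but decay quickly. We determine what is achievable when memory is both unknown and possibly long.

We first show that, for loss-averse or loss-neutral customers, a markdown is near-optimal for every base demand and every nonincreasing sequence of weights.

We then suppose that the weights are an unknown mixture of geometric sequences, a class that contains equal weights, exponential forgetting and power-law forgetting. For these customers and linear demand, the minimax regret is $\Theta(T/\ln T)$. The lower bound holds even if the demand function is known. For arbitrary demand, including gain-seeking customers, the rate is the same up to a factor $\ln\ln T$. Finally, we characterize learnability for every class of memories satisfying two natural closure properties. Sublinear regret is possible exactly when, in the closure of the class, the weights on recent prices determine the weights on all older ones.

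## 1 Introduction

Customers judge a price against a reference price formed from the prices they have seen before. How a seller should respond depends on how long they remember. Under the exponential smoothing mechanism (ESM), old prices are soon forgotten, and a fixed price is nearly optimal against loss-averse customers (Fibich et al., 2003; Popescu and Wu, 2007). Agrawal and Tang (2024) argued that online marketplaces create much longer memories. They introduced the averaging reference mechanism (ARM), in which all past prices count equally. Under ARM a fixed price can lose a constant fraction of the revenue, and the seller should mark down instead.

A seller does not observe the reference price, and usually does not know which of these descriptions fits her market. Existing guarantees do not cover this situation. The algorithm of Agrawal and Tang needs to know that the mechanism is ARM. The algorithm of den Boer and Keskin (2022) does not need to know the mechanism, but it needs memory to be short. Both have regret $\widetilde O(\sqrt T)$, so one might expect a single algorithm to achieve this rate for ESM, ARM and everything between them.

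We show that no algorithm comes close, and we find the correct rate. The obstacle is that today's best price depends on how long it will be remembered, whereas after $t$ rounds the seller has evidence only about lags up to $t$. She must extrapolate. For mixtures of exponential memories, extrapolation to the end of the horizon becomes possible after about $T/\ln T$ rounds, and no earlier.

### 1.1 Our Contributions and Results

We keep the demand model of Agrawal and Tang and let the weights on past prices be any nonincreasing function of the lag.

**Markdown pricing for every memory.** Theorem 1 shows that, for loss-averse or loss-neutral customers, some markdown is within $O(\ln T)$ of optimal, whatever the weights and the base demand. For linear demand, Proposition 1 identifies it as the unique fixed point of a simple map.

**The minimax regret under unknown memory.** Our main result is Theorem 2. The table compares it with earlier work, for linear demand and loss-averse customers.

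| What the seller knows about memory | Regret |
|---|---|
| It is ARM (Agrawal and Tang, 2024) | $\widetilde O(\sqrt T)$ |
| It is short (den Boer and Keskin, 2022) | $\widetilde O(\sqrt T)$ |
| It is a mixture of exponentials (Theorem 2) | $\Theta(T/\ln T)$ |
| It is a mixture of stretched exponentials of index $\gamma$ (Theorem 2) | $\Theta(T/(\ln T)^{1/\gamma})$ |
| Older prices weigh less (Theorem 3) | $\Theta(T)$ |

The $T/\ln T$ lower bound does not require a market that changes with the horizon. For every algorithm, one fixed market forces this regret at infinitely many horizons.

**Which memories can be learned.** Theorem 3 gives a necessary and sufficient condition for sublinear regret. The condition is the same for a known linear demand as for an unknown nonparametric one. Theorems 2 and 3 follow from Theorem 4, which bounds regret from both sides by a deterministic measure of how well the class can be extrapolated.

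### 1.2 Related Work

**Dynamic pricing with reference effects.** Most of this literature assumes ESM with known parameters (Fibich et al., 2003; Popescu and Wu, 2007; Hu et al., 2016; Chen et al., 2017). Agrawal and Tang prove their markdown theorem by exchanging two prices, which under ARM leaves all subsequent reference prices unchanged. This fails for unequal weights. We use instead a lattice argument in the spirit of Topkis (1998), combined with a shift in time.

**Learning with reference effects.** The closest works are the two in the table. Kazerouni and Van Roy (2017) study Thompson sampling over repeated selling seasons, so their seller can observe every relevant lag. We have a single season.

**Learning with long memory.** Sublinear policy regret is impossible against arbitrary memory (Arora et al., 2012), and is possible for structured memory of bounded length (Malik et al., 2022). Long memory need not prevent accurate *prediction* (Hazan et al., 2017; Rashidinejad et al., 2020; Aggarwal, 2026). Our lower bound concerns *planning*, which depends on lags that have not yet occurred.

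**Extrapolation.** Analytic continuation from data of accuracy $\epsilon$ has accuracy equal to a power of $\epsilon$ (see Trefethen, 2020). Brown and Grabovsky (2024) found the exact power for completely monotone functions. Lemma 5.4(a) is a cruder form of this known phenomenon. We prove it because we need uniformity as the observed interval shrinks. Lemma 5.4(b) is a moment-matching construction of a kind familiar in statistics (Wu and Yang, 2019).

## 2 Problem Formulation

In round $t\in[T]$ the seller posts $p_t\in[0,1]$ and observes $D(p_t,r_t)+\nu_t$. Here $r_t$ is the unobserved reference price and

$$D(p,r)=H(p)+\eta^+(r-p)^+-\eta^-(p-r)^+ .$$

The shocks $\nu_t$ are i.i.d., centered and 1-sub-Gaussian. Customers are loss-averse, loss-neutral or gain-seeking according as $\eta^+$ is less than, equal to or greater than $\eta^-$.

Let $\mathcal I$ be the set of demand functions with $H:[0,1]\to[0,1]$ nonincreasing and left-continuous, $\eta^\pm\in[0,1]$, and $D\ge0$. Fix $\underline a\in(0,1)$. Let $\mathcal I_{\rm lin}\subset\mathcal I$ consist of those with $H(p)=b-ap$, $a\ge\underline a$ and $\eta^+\le\eta^-$. Nonnegativity then means $a+\eta^-\le b\le1$.

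**The reference-price dynamics.**

**Definition 2.1.** A *memory profile* is a concave nondecreasing function $Z:(0,\infty)\to(0,\infty)$, extended by $Z(0)=0$. It gives lag $j\ge1$ the weight $w_j=Z(j)-Z(j-1)$. With $p_0=r_1\in[0,1]$, the reference price is

$$r_t=\sum_{s=0}^{t-1}W_{ts}\,p_s,\qquad W_{ts}=\frac{w_{t-s}}{Z(t)} .$$

The weights $w_j$ and the ratio $Z(x)/x$ are nonincreasing. Multiplying $Z$ by a constant does not change the dynamics. Four examples are:

- $Z(x)=x$, which is ARM;
- $Z(x)=1-\zeta^x$, which is ESM except that $r_1$ is weighted like an ordinary past price;
- $Z(x)=1$, for which the reference is the last price;
- $Z(x)=\min\{x,\tau\}$, which is a sliding window.

Our main class $\mathcal Z_{\rm mix}$ consists of the profiles

$$Z(x)=\int_{[0,1]}\frac{1-\zeta^x}{1-\zeta}\,\mu(d\zeta),\qquad\text{for which}\qquad w_j=\int_{[0,1]}\zeta^{j-1}\mu(d\zeta).$$

Here $\mu$ is a nonzero finite measure, and the first integrand equals $x$ at $\zeta=1$. This class contains the first three examples. It also contains the power laws $w_j=j^{-\alpha}$, a standard description of human forgetting (Wixted and Ebbesen, 1991). For $\gamma\in(0,1]$, the stretched class is $\mathcal Z_\gamma=\{x\mapsto Z(x^\gamma):Z\in\mathcal Z_{\rm mix}\}$.

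**Definition 2.2.** A nonempty class $\mathcal Z$ of profiles is *admissible* if, whenever it contains $Z$, it contains $x\mapsto\alpha+\beta Z(\lambda x)$ for all $\alpha\ge0$ and $\beta,\lambda>0$.

That is, the class is closed under changes of units and under adding weight to the last price. The classes $\mathcal Z_{\rm mix}$ and $\mathcal Z_\gamma$ are admissible.

Write $\mathsf{Rev}(p,r)=pD(p,r)$, $V(\mathbf p)=\sum_t\mathsf{Rev}(p_t,r_t)$ and $V^*=\sup_{\mathbf p}V(\mathbf p)$.

**Lemma 2.1.** *For every profile:*

1. *$W_{ts}$ is nondecreasing in $s$ and nonincreasing in $t$, and $\sum_{t=s+1}^TW_{ts}\le1+\ln T$.*
2. *$r_t=p_0+\sum_{s=1}^{t-1}(p_s-p_{s-1})Z(t-s)/Z(t)$, and $|r_{t+j}-r_t|\le Z(j)/Z(t+j)$.*
3. *Changing $r_1$, or any one price, changes $V$ by at most $3+\ln T$.*
4. *Raising $m$ prices lowers $V$ by at most $2m$. For demand in $\mathcal I_{\rm lin}$ and $\mathbf p\ge\mathbf q$, we have $V(\mathbf p)\ge V(\mathbf q)-4\|\mathbf p-\mathbf q\|_1$.*

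*Proof.* Part 1 follows from the monotonicity of $w$ and $Z$ and from $w_j\le Z(j)/j$. The identity in part 2 is summation by parts. From round $t$ to round $t+j$, the old prices only lose weight, and their total loss is the weight $Z(j)/Z(t+j)$ of the new prices. This gives the inequality.

The function $\mathsf{Rev}$ lies in $[0,2]$ and is 1-Lipschitz in $r$, which gives part 3. It is also nondecreasing in $r$, so $\mathbf p\ge\mathbf q$ implies $V(\mathbf p)\ge\sum_t\mathsf{Rev}(p_t,r_t(\mathbf q))$. For linear demand it is 4-Lipschitz in $p$. This gives part 4. ∎

**Learning under unknown memory.** The seller knows $T$ and the classes containing $D$ and $Z$. The regret of an algorithm is $V^*-\mathbb E\,V(\mathbf p)$. We write $\mathrm{REG}_T(\mathcal I,\mathcal Z)$ for the infimum over algorithms of the worst regret over $D\in\mathcal I$, $Z\in\mathcal Z$, $r_1$ and the shock distribution.

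Our lower bounds hold in every *regular market*. By this we mean a fixed $r_1$, a fixed demand in $\mathcal I_{\rm lin}$ with $\eta^+>0$ and $b<2a$, and a fixed shock density of bounded variation (for example Gaussian or uniform), all known to the seller. The condition $b<2a$ says that the static optimal price $b/(2a)$ is interior.

Throughout, $T$ exceeds a sufficiently large constant. Constants in upper bounds depend only on $\underline a$, and those in lower bounds only on the regular market. Both may depend on $\gamma$ where it appears. By Lemma 2.1(3), evaluating revenues at $r_1=1$ changes regret by $O(\ln T)$, and we do so unless stated otherwise.

## 3 Characterizing (Near-)Optimal Pricing under General Memory

A *markdown* is a nonincreasing price sequence. In this section $\eta:=\eta^+\le\eta^-$. Let $V^0$ be the revenue when $\eta^-$ is lowered to $\eta$:

$$V^0(\mathbf p)=\sum_t\big(p_tH(p_t)-\eta p_t^2\big)+\eta\sum_tp_tr_t .$$

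Then $V\le V^0$. Equality holds for markdowns, because $p_0=1$ gives $r_t\ge p_t$. The derivative of $\sum_sp_sr_s$ with respect to $p_t$ is

$$L_t(\mathbf p)=r_t+F_t,\qquad F_t=\sum_{s=t+1}^TW_{st}\,p_s .$$

The term $F_t$ measures the value of today's price as a reference for future prices.

### 3.1 The (Near) Optimality of Markdown Pricing

**Theorem 1.** *Let $\eta^+\le\eta^-$. For every base demand and every profile, some markdown is optimal when $r_1=1$. It is within $O(\ln T)$ of optimal for every $r_1$.*

*Proof.* Since $V^0$ is upper semicontinuous, it has a maximizer $\mathbf p$ whose sum of prices is largest. It suffices to show that $\mathbf p$ is a markdown.

For $1\le t<T$ put $d_t=e_{t+1}=(p_{t+1}-p_t)^+$, and put $d_T=e_1=0$. We claim that, for any price sequence,

$$L_{t+1}-L_t\le\sum_{s=1}^{t}W_{t+1,s}\,e_s+\sum_{s>t}W_{st}\,d_s .\tag{1}$$

By Lemma 2.1(2),

$$r_{t+1}-r_t=\sum_{s=1}^t(p_s-p_{s-1})\Big[\frac{Z(t+1-s)}{Z(t+1)}-\frac{Z(t-s)}{Z(t)}\Big].$$

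The bracket is the weight lost by $p_0,\dots,p_{s-1}$, so it is nonnegative. It is at most $W_{t+1,s}$ because $Z(t)\le Z(t+1)$. This gives the first sum in (1). The second comes from

$$F_{t+1}=\sum_{j=1}^{T-t-1}\frac{w_jp_{t+1+j}}{Z(t+1+j)}\le\sum_{j=1}^{T-t}\frac{w_j(p_{t+j}+d_{t+j})}{Z(t+j)} .$$

Now let $\mathbf x=\mathbf p+\mathbf d$ and $\mathbf y=\mathbf p-\mathbf e$. Then $x_t=\max\{p_t,p_{t+1}\}$ and $y_{t+1}=\min\{p_t,p_{t+1}\}$ for $t<T$, while $x_T=p_T$ and $y_1=p_1$. Together, $\mathbf x$ and $\mathbf y$ use each price of $\mathbf p$ exactly twice. With $Q(\mathbf d)=\sum_{1\le s<t\le T}W_{ts}d_td_s$, we get

$$V^0(\mathbf x)+V^0(\mathbf y)-2V^0(\mathbf p)=\eta\Big[Q(\mathbf d)+Q(\mathbf e)-\sum_{t<T}d_t(L_{t+1}-L_t)\Big].$$

By (1) the right side is nonnegative. So $\mathbf x$ is also a maximizer, and the choice of $\mathbf p$ forces $\mathbf d=0$. ∎

The proof also applies when prices are restricted to a finite set and $H$ is an arbitrary function on that set.

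### 3.2 The Markdown Curve for Linear Demand

Take a demand in $\mathcal I_{\rm lin}$ and an integer $0\le n<T$. Define $\Phi:[0,1]^T\to[0,1]^T$ by $\Phi_t=1$ for $t\le n$ and

$$\Phi_t(\mathbf p)=\min\Big\{1,\ \frac{b+\eta L_t(\mathbf p)}{2(a+\eta)}\Big\}\qquad\text{for }t>n .\tag{2}$$

**Proposition 1.** *The map $\Phi$ has a unique fixed point $\mathbf p^\circ$. It is a markdown, it maximizes $V^0$ among sequences that begin with $n$ ones, and $V(\mathbf p^\circ)\ge V^*-2n$. For every $\mathbf x\in[0,1]^T$,*

$$\|\mathbf x-\mathbf p^\circ\|_\infty\le2\|\Phi(\mathbf x)-\mathbf x\|_\infty .\tag{3}$$

*The $i$-th iterate of $\Phi$ from the all-ones vector is within $2^{-i}$ of $\mathbf p^\circ$.*

The proof, in Appendix A, uses the classical method of monotone concave operators (Krasnosel'skii, 1964). The factor 2 extends a matrix bound that Agrawal and Tang proved for ARM when the price cap does not bind.

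## 4 Learning and Optimization under Memory Uncertainty

### 4.1 The Learning Challenges

**Challenge one: long lags are expensive to test.** The direct way to measure memory at lag $t$ is to cut the price and watch demand for $t$ rounds. When $t$ is comparable to $T$, this alone gives linear regret.

**Challenge two: the relevant lags lie in the future.** The term $F_t$ in (2) involves lags up to $T-t$. No experiment performed by round $t$ involves a lag above $t$.

**Challenge three: early errors persist.** The seller must set prices before her estimates are accurate, and those prices remain in the reference price afterwards.

### 4.2 Solution Ideas and the Proposed Learning Algorithms

**Measuring memory by dilution.** A short price change at time $t$ moves the reference price by an amount proportional to $1/Z(t)$, because it is averaged with everything customers still remember. Repeating the *same* short experiment at different times therefore traces out $Z$, without any long experiment. We randomize the experiment to separate its effect from the drift caused by older prices, as in switchback designs (Bojinov et al., 2023).

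Appendix B specifies a routine $\mathsf{Measure}$ based on this idea. It reserves a fixed set of $O(T^{14/15})$ rounds, including an initial stretch $1,\dots,n$. By round $n$ it returns estimates $\hat\eta^\pm$, and an estimate $\hat H$ on the grid $\mathcal G=\{0,1/u,\dots,1\}$, where $u=\lceil T^{1/30}\rceil$.

The routine also specifies a round $t_1\in[T^{2/3},n]$, and we normalize the true profile by $Z(t_1)=1$. Before each round $t>n$, it supplies estimates $\hat z_1,\dots,\hat z_t$ of $Z(1),\dots,Z(t)$.

Put $\epsilon_T=T^{-1/70}$. A profile $\hat Z\in\mathcal Z$ *fits at round $t$* if

$$\hat Z(t_1)=1\qquad\text{and}\qquad|\hat z_j-\hat Z(j)|\le\tfrac1{10}\epsilon_T\max\{1,\hat Z(j)\}\quad\text{for all }j\le t .$$

For $\mathcal Z_{\rm mix}$ these constraints are linear in $\mu$. If no profile fits, the algorithms below use an arbitrary member of $\mathcal Z$.

**Quantifying extrapolation.** For $\delta\in(0,1]$ and $\epsilon\in(0,1)$, the *extrapolation modulus* of an admissible class is

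$$\omega(\delta,\epsilon)=\sup\big\{|Z(1)-Z'(1)|:\ Z,Z'\in\mathcal Z,\ \ Z(1),Z'(1)\le1,\ \ |Z-Z'|\le\epsilon\text{ on }[\epsilon,\delta]\big\}.$$

It measures how much two profiles can disagree at the horizon after nearly agreeing on a fraction $\delta$ of it. It is nonincreasing in $\delta$ and nondecreasing in $\epsilon$. Taking $Z(1)=1$ and $Z'=(1-\epsilon)Z$ shows that $\omega\ge\epsilon$. We write $\omega_t=\omega(t/T,\epsilon_T)$.

**Erring on the high side.** A price that is too high loses revenue once and can only help later (Lemma 2.1(4)). We therefore add to the estimated markdown a margin that covers the current extrapolation error. Early errors then have no lasting cost.

> **Algorithm 1** (demand in $\mathcal I_{\rm lin}$). In reserved rounds, follow $\mathsf{Measure}$. In every other round $t$:
> 1. Let $(\hat a,\hat b,\hat\eta)$ be the projection of $(\hat H(0)-\hat H(1),\hat H(0),\hat\eta^+)$ onto $\{a\ge\underline a,\ \eta\ge0,\ a+\eta\le b\le1\}$.
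> 2. Choose $\hat Z$ that fits at round $t$.
> 3. Compute the fixed point $\hat{\mathbf p}$ of (2) for $(\hat a,\hat b,\hat\eta,\hat Z)$.
> 4. Post $\min\{1,\hat p_t+18\omega_t\}$.

For general demand we explore and then commit. We make no claim about the running time of this second algorithm.

> **Algorithm 2** (demand in $\mathcal I$, parameter $\delta\in(0,1]$). Let $m=\max\{n+1,\lceil\delta T\rceil\}$.
> 1. Through round $m$, follow $\mathsf{Measure}$ in reserved rounds and post 1 otherwise. Choose $\hat Z$ that fits at round $m$.
> 2. Let $\hat V$ be the revenue in the model with base demand $\hat H$, gain effect $\hat\eta^+$, loss effect $\min\{\hat\eta^-,\hat\eta^+\}$ and profile $\hat Z$.
> 3. Choose a maximizer $\hat{\mathbf p}$ of $\hat V$ over $\mathcal G^T$. If $\hat\eta^-\ge\hat\eta^+$, choose a markdown, as Theorem 1 allows.
> 4. Post $\hat p_t$ in every round $t>m$.

## 5 Regret Analysis

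**Theorem 2 (Mixtures of exponential memories).**

*(a) $\mathrm{REG}_T(\mathcal I_{\rm lin},\mathcal Z_{\rm mix})=\Theta(T/\ln T)$. More generally, $\mathrm{REG}_T(\mathcal I_{\rm lin},\mathcal Z_\gamma)=\Theta(T/(\ln T)^{1/\gamma})$. The lower bounds hold in every regular market.*

*(b) $\mathrm{REG}_T(\mathcal I,\mathcal Z_{\rm mix})=O(T\ln\ln T/\ln T)$.*

*(c) In every regular market there is $c>0$ with the following property. For every algorithm, even one tuned to each horizon, a single $Z\in\mathcal Z_{\rm mix}$ gives regret at least $cT/\ln T$ for infinitely many $T$.*

Let $\overline{\mathcal Z}$ be the set of finite pointwise limits on $(0,\infty)$ of members of $\mathcal Z$. We say that $\mathcal Z$ has *unique continuation* if any two members of $\overline{\mathcal Z}$ that agree on some interval $(0,x]$ agree everywhere.

**Theorem 3 (Learnability).** *Let $\mathcal Z$ be admissible. If it has unique continuation, then $\mathrm{REG}_T(\mathcal I,\mathcal Z)=o(T)$. Otherwise the minimax regret is $\Omega(T)$ in every regular market.*

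For example, an admissible class that contains a sliding window is not learnable, since it contains both $\min\{x,1\}$ and $\min\{x,2\}$.

The derivatives of a profile in $\mathcal Z_{\rm mix}$ alternate in sign, and no finite number of these sign conditions suffices for learning. Indeed, adding a small smooth bump supported in $[1,2]$ to $1-e^{-x}$ preserves any given finite number of them.

Both theorems rest on the following bounds.

**Theorem 4 (Regret and extrapolation).** *Let $\mathcal Z$ be admissible.*

*(a) On $\mathcal I_{\rm lin}$, Algorithm 1 has regret at most $\ CT\int_0^1\omega(\delta,\epsilon_T)\,d\delta$.*

*(b) On $\mathcal I$, Algorithm 2 has regret at most $\ CT\big(\delta+\sqrt{\omega(\delta,\epsilon_T)\ln(2/\delta)+\epsilon_T\ln T}\,\big)$.*

*(c) In a regular market, every algorithm has worst-case regret over $\mathcal Z$ at least*

$$cT\sup_{\delta\in(0,1]}\delta\,\omega(\delta,T^{-3})^5-C\ln T .$$

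Proofs omitted from this section, including that of part (b), are in Appendix C.

### 5.1 Proof of Theorem 4(a)

**Step 1: Bounding the measurement error.** Let $\epsilon_0=C_0\sqrt{\ln T}/u$ for a sufficiently large constant $C_0$.

**Lemma 5.1.** *With probability at least $1-1/T$, the estimates $\hat\eta^\pm$ and $\hat H(y)$, $y\in\mathcal G$, have error at most $\epsilon_0$, and, if $\eta^+\ge T^{-1/60}$, the true profile fits at every round $t>n$.*

We work on this event. Its complement contributes at most 2 to the regret.

**Step 2: Bounding the extrapolation error.** Let $M(j)=\max\{1,Z(j),\hat Z(j)\}$.

**Lemma 5.2.** *If $Z$ and $\hat Z$ both fit at round $t>n$, then $|Z(j)-\hat Z(j)|$ is at most $\epsilon_TM(j)$ for $j\le t$, and at most $\omega_tM(j)$ for all $j\le T$.*

*Proof.* For integers $j\le t$ the difference is at most $\epsilon_TM(j)/5$. For real $x\in[\epsilon_Tt,t]$, each profile increases by at most $M(t)/\lfloor\epsilon_Tt\rfloor\le\epsilon_TM(t)/2$ between $\lfloor x\rfloor$ and $x$. Hence $|Z-\hat Z|\le\epsilon_TM(t)$ on this interval.

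Now let $t<j\le T$. The profiles $x\mapsto Z(jx)/M(j)$ and $x\mapsto\hat Z(jx)/M(j)$ belong to $\mathcal Z$ and are at most 1 at $x=1$. They are $\epsilon_T$-close on $[\epsilon_Tt/j,t/j]$, which contains $[\epsilon_T,t/T]$. The definition of $\omega$ completes the proof. ∎

**Step 3: Bounding the error in the price curve.** Let $\mathbf p^\circ$ be the fixed point of (2) for the true model.

**Lemma 5.3.** *The curve computed in round $t$ satisfies $\|\hat{\mathbf p}-\mathbf p^\circ\|_\infty\le18\omega_t$.*

The term $F_s$ can be of order $\ln T$, so a direct Lipschitz bound would lose the logarithm that Theorem 2 saves. The proof bounds the *relative* error of $1+L_s$ instead, and then uses the price cap and (3).

**Step 4: Putting it all together.** By Lemma 5.3, $p_t^\circ\le p_t\le p_t^\circ+36\omega_t$ in every unreserved round. Replace the price in each reserved round by $p_t^\circ$. By Lemma 2.1(3), this changes revenue by $O(T^{14/15}\ln T)$. The resulting sequence dominates $\mathbf p^\circ$, so Lemma 2.1(4) and Proposition 1 give

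$$V^*-V(\mathbf p)\le2n+144\sum_{t=1}^T\omega_t+O(T^{14/15}\ln T).$$

By monotonicity, $\sum_t\omega_t\le T\int_0^1\omega(\delta,\epsilon_T)\,d\delta$. The integral is at least $\epsilon_T$, so it absorbs the other terms. ∎

### 5.2 Proof of Theorem 4(c)

Fix a regular market, and let $\eta=\eta^+$ and $p^{\rm fix}=b/(2a)$. We add a faint long memory to a short one. The next lemma shows that the earliest optimal prices then depend on the long memory at lag nearly $T$.

**Lemma 5.4.** *Let $\beta>0$ be sufficiently small. Let $Z_0\le1$ and $U$ be profiles with $U(1)\le1$ and $Z_0(\ell)\ge1-\beta^2$ for an integer $\ell\ge1$. For the profile $Z(x)=Z_0(x)+\beta U(x/T)$, the maximizer of $V^0$ satisfies*

$$p_t=p^{\rm fix}+\frac{\beta\eta p^{\rm fix}}{2a}\big[U(1-t/T)-U(t/T)\big]+O(\beta^2)$$

*for all but $O(\ell/\beta^3)$ of the rounds $t\le T/2$.*

**Proposition 2.** *There is a constant $c_1>0$ such that the following holds. Let $U^\pm$ be profiles with*

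$$U^\pm(1)\le1,\qquad U^+(1)-U^-(1)\ge\theta>0,\qquad|U^+-U^-|\le T^{-3}\text{ on }[1/T,\delta].$$

*Let $\beta=c_1\theta$, and let $Z_0$ and $\ell$ be as in Lemma 5.4. Then every algorithm has regret at least $c\,\theta^5\delta T-C(\ell+\ln T)$ on one of the profiles $Z^\pm(x)=Z_0(x)+\beta U^\pm(x/T)$.*

To obtain Theorem 4(c), take $Z_0\equiv1$ and $\ell=1$, and let $U^\pm\in\mathcal Z$ approach the supremum defining $\omega(\delta,T^{-3})$. Admissibility gives $Z^\pm\in\mathcal Z$. ∎

### 5.3 Proofs of Theorems 2 and 3

The two extrapolation estimates discussed in Section 1.2 are as follows.

**Lemma 5.5.**

*(a) Suppose $Z,Z'\in\mathcal Z_{\rm mix}$ satisfy $Z(1),Z'(1)\le1$ and $|Z-Z'|\le\epsilon$ on $[\delta/2,\delta]$. Then $|Z(1)-Z'(1)|\le140\,\epsilon^{\delta/5}$.*

*(b) For each integer $m\ge1$ there are $U^\pm\in\mathcal Z_{\rm mix}$ such that $U^\pm(x)\le\min\{1,8m^2x\}$, $\ U^+(1)-U^-(1)\ge1/20$, and $|U^+-U^-|\le e^{-m}$ on $(0,1/(22m)]$.*

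*Proof of Theorem 2(a) and (b).* Substitute $x^\gamma$ for $x$ in Lemma 5.5. For $\mathcal Z_\gamma$, part (a) of the lemma gives $\omega(\delta,\epsilon)\le140\,\epsilon^{\delta^\gamma/5}$ whenever $\delta\ge2^{1/\gamma}\epsilon$. Therefore

$$\int_0^1\omega(\delta,\epsilon_T)\,d\delta\le2^{1/\gamma}\epsilon_T+140\int_0^\infty e^{-\delta^\gamma\ln T/350}\,d\delta=O\big((\ln T)^{-1/\gamma}\big).$$

Part (b) of the lemma, with $m=\lceil3\ln T\rceil$, gives $\omega((22m)^{-1/\gamma},T^{-3})\ge1/20$. Theorem 4(a) and (c) now prove (a).

For (b), apply Theorem 4(b) with $\delta=1050\ln\ln T/\ln T$, for which $\omega(\delta,\epsilon_T)\le140(\ln T)^{-3}$. ∎

*Proof of Theorem 2(c).* We superpose hard instances at widely separated scales, as is usual for lower bounds on a fixed instance (Antos and Lugosi, 1998). Start from $Z^{(0)}\equiv1$ and $T_0=1$. Suppose $Z^{(i)}\in\mathcal Z_{\rm mix}$ is bounded and gives regret strictly above $c'T_j/\ln T_j$ at horizons $T_1,\dots,T_i$.

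Let $S=\sup Z^{(i)}$. Apply Proposition 2 with $Z_0=Z^{(i)}/S$, $\theta=1/20$, and the pair from Lemma 5.5(b) for $m=\lceil3\ln T\rceil$. Here $\ell$ does not depend on $T$. So for every large $T$, one of the profiles $Z^{(i)}(x)+S\beta U^\pm(x/T)$ gives regret strictly above $c'T/\ln T$, where $c'>0$ depends only on the market.

The added term tends to zero on $[0,T_i]$ as $T\to\infty$. Regret at a fixed horizon $T_j$ is continuous in $(Z(1),\dots,Z(T_j))$, because shifts of the shock density are continuous in total variation. We can therefore choose $T_{i+1}>T_i$ so large that the earlier strict inequalities persist and the added term is at most $2^{-i}$ on $[0,T_i]$. This defines $Z^{(i+1)}$.

The mixing measures increase and have bounded total mass $Z^{(i)}(1)$, so the limit belongs to $\mathcal Z_{\rm mix}$. By continuity, it gives regret at least $c'T_j/\ln T_j$ for every $j\ge1$. ∎

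*Proof of Theorem 3.* We show that unique continuation holds if and only if $\lim_{\epsilon\to0}\omega(\delta,\epsilon)=0$ for every $\delta$. Theorem 4(b) and (c) then give the two conclusions.

Suppose the limit is positive for some $\delta$. Profiles with $Z(1)\le1$ satisfy $Z(x)\le\max\{1,x\}$. By Helly's selection theorem, a sequence of nearly extremal pairs has a pointwise limit along a subsequence. The two limits agree on $(0,\delta]$ and differ at 1.

Conversely, suppose $U,U'\in\overline{\mathcal Z}$ violate unique continuation. After rescaling, they agree on some $(0,\delta]$ and take distinct values below 1 at $x=1$. Pointwise convergence of concave functions is locally uniform on $(0,\infty)$. Hence $\omega(\delta,\epsilon)\ge|U(1)-U'(1)|$ for every $\epsilon$. ∎

## 6 Conclusions and Future Directions

A seller facing loss-averse customers does not need to know their memory to know that a markdown is near-optimal. She does need it to choose the markdown, and learning it is far more costly than learning demand. For mixtures of exponential memories the best possible regret is of order $T/\ln T$. Without unique continuation it is linear.

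**Algorithm design.** For general demand, including gain-seeking customers, a factor $\ln\ln T$ separates our bounds. We have also made no attempt to optimize the exponent $1/70$. It affects only constants in Theorem 2, but it would matter for small parametric classes.

**Customer behavior.** Our customers share one reference price, and its weights depend only on the lag. It remains open to treat populations with many reference prices, each with its own loss aversion, and the time-varying smoothing rates $t^{-\alpha}$ suggested by Agrawal and Tang.

## Appendix A Missing Proofs in Section 3

*Proof of Proposition 1.* We have $\partial V^0/\partial p_t=b-2(a+\eta)p_t+\eta L_t$, and $L_t$ does not involve $p_t$. So every maximizer among sequences beginning with $n$ ones is a fixed point of $\Phi$.

The map $\Phi$ is continuous and order-preserving, and its coordinates are concave. Also $\Phi_t(0)\ge1/2$, because $b\ge a+\eta$. Thus, coordinatewise,

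$$\Phi(\lambda\mathbf x)\ge\lambda\Phi(\mathbf x)+(1-\lambda)/2\qquad\text{for }\lambda\in[0,1].\tag{4}$$

Suppose $\mathbf x\le\Phi(\mathbf x)+\theta_1$ and $\mathbf y\ge\Phi(\mathbf y)-\theta_2$, with $\theta_1,\theta_2\ge0$. Let $\lambda\in[0,1]$ be largest such that $\lambda\mathbf x\le\mathbf y$. By (4),

$$\mathbf y\ge\Phi(\lambda\mathbf x)-\theta_2\ge\lambda\mathbf x-\theta_1-\theta_2+(1-\lambda)/2 .$$

If $\lambda<1$, then $y_t=\lambda x_t$ for some $t$. In either case $1-\lambda\le2(\theta_1+\theta_2)$, and so $\mathbf x\le\mathbf y+2(\theta_1+\theta_2)$. Using a fixed point in each of the two roles proves (3), and with it uniqueness.

By (1), $L_t(\mathbf p)$ is nonincreasing in $t$ when $\mathbf p$ is a markdown, so $\Phi$ preserves markdowns. The iterates $\mathbf x^i$ from the all-ones vector are therefore markdowns, and they dominate $\mathbf p^\circ$. By (4), $\mathbf p^\circ\ge\lambda\mathbf x^i$ implies $\mathbf p^\circ\ge\frac{1+\lambda}2\mathbf x^{i+1}$. Hence $\|\mathbf x^i-\mathbf p^\circ\|_\infty\le2^{-i}$, and $\mathbf p^\circ$ is a markdown.

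Finally, Lemma 2.1(4) applied to $V^0$ gives $V(\mathbf p^\circ)=V^0(\mathbf p^\circ)\ge\max V^0-2n\ge V^*-2n$. ∎

## Appendix B Missing Algorithms in Section 4

Set $k=\lceil T^{2/3}\rceil$, $B=3ku^2$ and $t_0=6ku^4$. The *checkpoints* start at $t_0$, and the checkpoint after $\tau$ is $\tau+\lceil\tau/u\rceil$. Let $t_1$ be the first checkpoint that is at least $3u^4t_0$, and let $n+1$ be the next one.

A history $p_0,\dots,p_{t-1}$ is *settled at $x$* if it is a concatenation of blocks, each consisting of some number $m$ of arbitrary prices followed by at least $um$ copies of $x$. A *pulse* $(x,y,\ell)$ starts from such a history, posts $y$ for $\ell$ rounds, and then posts $x$ for $u\ell$ rounds. It leaves the history settled at $x$.

The routine $\mathsf{Measure}$ has three parts. In any round $t\le n$ that none of them uses, it posts 1. A ratio with denominator zero is set to zero.

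**Part 1: demand.** Post 0 for the first $u$ rounds. Run $u^2$ pulses $(0,y,1)$ for each $y\in\{0,1\}$. Then post 1 for $u$ times the length of the history so far, and run $u^2$ pulses $(1,y,1)$ for each $y\in\mathcal G$.

Let $\bar D(y,x)$ be the average demand in the first rounds of the pulses $(x,y,1)$. Set

$$\hat\eta^+=\bar D(0,1)-\bar D(0,0),\qquad\hat\eta^-=\bar D(1,1)-\bar D(1,0),$$

each clipped to $[0,1]$, and set $\hat H(y)=\bar D(y,1)-\hat\eta^+(1-y)$.

**Part 2: long lags.** Starting at each checkpoint $\tau$, run $u^2$ consecutive *trials*, which take $B$ rounds in total. A trial draws a fair bit $\xi$, posts 0 for $k$ rounds, and then posts the pair of prices $(\xi,0)$ $k$ times. Its outcome $Y$ is the average demand in the second rounds of the pairs, minus the average demand in the first $k$ rounds.

Let $\hat g_\tau$ be the average of $2(2\xi-1)Y$ over these trials. For $j\ge t_0$ set $\hat z_j=\hat g_{t_1}/\hat g_\tau$, where $\tau$ is the last checkpoint not exceeding $\max\{t_0,j-B\}$.

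**Part 3: short lags.** Starting at round $t_1+(u+1)B$, run $u^2$ pulses $(1,0,t_0)$. For $j<t_0$, let $\bar D_j$ be the average demand in their $(j+1)$-th rounds, and set $\hat z_j=(\hat H(0)+\hat\eta^+-\bar D_j)/\hat\eta^+$.

This schedule is feasible. Part 1 takes $O(u^4)$ rounds and so ends before $t_0$. Checkpoints are at least $2uB$ apart, so before round $n$ the history settles at 1 after each group of trials. Part 3 ends by round $n$, because $(u+1)B+u^2(u+1)t_0\le3u^3t_0\le t_1/u$. The number of reserved rounds is $n+O(Bu\ln T)=O(ku^8)=O(T^{14/15})$.

## Appendix C Missing Proofs in Section 5

### C.1 Missing Proofs for the Upper Bounds

*Proof of Lemma 5.1.* There are $O(T)$ averages in total. We apply the sub-Gaussian Azuma inequality to each and take a union bound.

*Pulses.* Since $W_{ts}$ is nondecreasing in $s$, the arbitrary prices in a settled history have total weight at most $1/u$ in every later round. For a pulse $(x,y,\ell)$ that starts at round $t$, and for $0\le j<\ell$, this gives

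$$\Big|r_{t+j}-x-(y-x)\frac{Z(j)}{Z(t+j)}\Big|\le\frac1u .$$

Taking $j=0$ shows that $\bar D(y,x)=D(y,x)+O(\sqrt{\ln T}/u)$. This proves the claims about $\hat\eta^\pm$ and $\hat H$.

In Part 3 we have $Z(t+j)=1+O(1/u)$, so $\bar D_j=H(0)+\eta^+(1-Z(j))+O(\epsilon_0)$. If $\eta^+\ge T^{-1/60}$, it follows that $\hat z_j=Z(j)+O(\epsilon_0/\eta^+)$ for $j<t_0$.

*Trials.* Define

$$\kappa=\frac1k\sum_{i=1}^k(w_1+w_3+\dots+w_{2i-1}),\qquad g_\tau=\frac{\kappa}{Z(\tau)} .$$

The number $\kappa$ is the same at every checkpoint. Its $i$-th summand is at least $Z(2i)/2\ge iZ(3k)/(3k)$. Hence

$$g_\tau\ge\frac{Z(3k)}{6Z(\tau)}\ge\frac k{2T}\ge\frac1{2\sqrt k}.\tag{5}$$

At price 0 the mean demand is $H(0)+\eta^+r$, and $r$ is affine in $\xi$. So a trial at checkpoint $\tau$ has outcome $Y=\eta^+(A+\xi G)+N$, where the three terms are as follows.

- $A$ is the difference of the average reference prices when $\xi=0$. It is determined before the trial. By Lemma 2.1(2) and (5), $|A|\le Z(3k)/Z(\tau)\le6g_\tau$.
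- $G$ is the average weight, in the measured rounds, of the prices set to $\xi$. It is deterministic. Since $Z$ grows by a factor of at most $1+1/u$ during the trials, $G=g_\tau(1+O(1/u))$.
- $N$ is a difference of averaged shocks. It is independent of $\xi$ and of the past, and is sub-Gaussian with variance proxy $2/k\le8g_\tau^2$.

Given the past, $2(2\xi-1)Y$ therefore has mean $\eta^+G$ and is sub-Gaussian with parameter $O(g_\tau)$. Averaging over $u^2$ trials gives $\hat g_\tau=g_\tau(\eta^++O(\epsilon_0))$.

The unknown $\kappa$ cancels in the ratio that defines $\hat z_j$, and the checkpoint used satisfies $j=\tau(1+O(1/u))$. Thus, if $\eta^+\ge T^{-1/60}$, then $\hat z_j=Z(j)(1+O(\epsilon_0/\eta^+))$ for $j\ge t_0$. In that case $\epsilon_0/\eta^+=o(\epsilon_T)$, so $Z$ fits. ∎

*Proof of Lemma 5.3.* Write $\omega=\omega_t$. We may assume $\omega\le1/2$. Let $\hat\Phi$ be the estimated map. By (3), it suffices to show $|\Phi_s(\hat{\mathbf p})-\hat\Phi_s(\hat{\mathbf p})|\le9\omega$ for $s>n$. All quantities below are evaluated at the markdown $\hat{\mathbf p}$.

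We first replace $Z$ by $\hat Z$ and keep $(a,b,\eta)$. For any profile, $0\le L_s\le2+\ln T$. So if $\eta<T^{-1/60}$, this changes $\Phi_s$ by $O(\eta\ln T)\le\epsilon_T\le\omega$.

Otherwise Lemma 5.2 applies. For $j\le s$ it gives $|Z(j)/Z(s)-\hat Z(j)/\hat Z(s)|\le2\omega$. A markdown has total variation at most 1, so $|r_s-\hat r_s|\le2\omega$ by Lemma 2.1(2).

Since $\omega\le1/2$, Lemma 5.2 also gives $|Z(j)-\hat Z(j)|\le2\omega(1+Z(j))$ for all $j$, and $|Z(j)/\hat Z(j)-1|\le2\omega$ for $j>n$. Put $q_j=\hat p_j/Z(j)$ and $q_{T+1}=0$. This sequence is nonincreasing, and $q_{s+1}\le1$. Summation by parts gives

$$F_s=\sum_{j=1}^{T-s}w_jq_{s+j}=\sum_{j=1}^{T-s}Z(j)(q_{s+j}-q_{s+j+1}).$$

Hence $F_s'=\sum_j\hat w_jq_{s+j}$ satisfies $|F_s'-F_s|\le2\omega(1+F_s)$. Replacing the denominators next gives $|\hat F_s-F_s'|\le2\omega F_s'\le2\omega(1+2F_s)$. Altogether,

$$|\hat L_s-L_s|\le8\omega(1+L_s).$$

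Because $\eta\le b$, the numerator in (2) changes by a relative amount of at most $8\omega$. After capping at 1, $\Phi_s$ changes by at most $8\omega$.

Finally, replacing $(a,b,\eta)$ by their estimates changes $\Phi_s$ by $O(\epsilon_0\ln T)\le\omega$. ∎

*Proof of Theorem 4(b).* Work on the event of Lemma 5.1, for the rounds up to $m$. Let $\tilde V$ be the true revenue with $\eta^-$ replaced by $\min\{\eta^-,\eta^+\}$. Then $V\le\tilde V$. Either $\hat{\mathbf p}$ is a markdown or $\eta^-\le\eta^++2\epsilon_0$, so $V(\hat{\mathbf p})\ge\tilde V(\hat{\mathbf p})-2\epsilon_0T$.

Rounding all prices down to $\mathcal G$ lowers $\tilde V$ by at most $3T/u$, since $H$ is nonincreasing. By Lemma 2.1, the posted sequence earns at least $V(\hat{\mathbf p})-2m-O(T^{14/15}\ln T)$. The regret is therefore at most

$$O(\delta T+\epsilon_TT)+2\max_{\mathbf p\in\mathcal G^T}|\tilde V(\mathbf p)-\hat V(\mathbf p)| .$$

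Moreover, $|\tilde V-\hat V|\le3\epsilon_0T+\eta^+\sum_t|r_t-\hat r_t|$. This proves the claim when $\eta^+<T^{-1/60}$.

Otherwise Lemma 5.2 applies at round $m$. Rounds $t\le n$ contribute at most $n$ to the sum. For $t>n$,

$$|r_t-\hat r_t|\le\frac2{M(t)}\sum_{j\le t}|w_j-\hat w_j| .$$

We bound this sum using the partition of Birgé (1987). For $\theta\in(0,1]$, set $j_0=0$, $j_1=1$ and $j_{i+1}=\min\{t,j_i+\lceil\theta j_i\rceil\}$. On the block $(j_i,j_{i+1}]$, the total deviation of $w$ from its block average is at most $\theta j_i(w_{j_i+1}-w_{j_{i+1}})$. Summed over blocks, this is at most $\theta\sum_{j<t}j(w_j-w_{j+1})\le\theta Z(t)$. The same holds for $\hat w$. Thus

$$\sum_{j\le t}|w_j-\hat w_j|\le2\theta M(t)+2\sum_i|Z(j_i)-\hat Z(j_i)| .$$

There are $O(\theta^{-1}\ln T)$ endpoints, of which $O(\theta^{-1}\ln(2/\delta))$ exceed $m$. Let $X=\epsilon_T\ln T+\omega(\delta,\epsilon_T)\ln(2/\delta)$. Lemma 5.2 gives $|r_t-\hat r_t|=O(\theta+X/\theta)$. Take $\theta=\sqrt X$ if $X\le1$. If $X>1$, the claimed bound is trivial. ∎

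### C.2 Missing Proofs for the Lower Bound

*Proof of Lemma 5.4.* Let $N=\lceil5\ell/\beta^2\rceil$. We may assume $N/\beta\le T/2$. By Proposition 1 with $n=0$, the maximizer $\mathbf p$ is a markdown and a fixed point of (2).

Call a round $t\in[\ell,T-\ell]$ *good* if $p_{t-\ell}-p_{t+\ell}\le\beta^2$. These differences sum to at most $2\ell$, so fewer than $N$ rounds in $[T]$ are not good.

Write $w_j=w_j^0+\beta v_j$, according to the two parts of $Z$. The weights $w^0$ have mass $1-O(\beta^2)$ on lags up to $\ell$ and mass at most $\beta^2$ beyond. The weights $v$ are nonincreasing and have mass at most 1 on lags up to $T$. For $\ell\le s\le T$,

$$Z(s)=1+\beta U(s/T)+O(\beta^2).$$

*A first estimate.* In a good round, these facts give $r_t=p_t+O(\beta)$ and $F_t=p_t+O(\beta)$. So $p_t$ is within $O(\beta)$ of its image under

$$x\mapsto\min\Big\{1,\frac{b+2\eta x}{2(a+\eta)}\Big\}.$$

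This map is a contraction with fixed point $p^{\rm fix}$. Hence $p_t=p^{\rm fix}+O(\beta)$ in good rounds. There are good rounds among the first $N$ and among the last $N$, so by monotonicity the estimate holds on all of $[N,T-N]$. For small $\beta$, the price cap does not bind there.

*Refinement.* Take a good $t\in[N/\beta,T/2]$. In the sums defining $r_t$ and $F_t$, the prices outside $[N,T-N]$ occur at the $N$ largest lags. Their $v$-weight is therefore at most $N/t\le\beta$ in each sum. Also $Z(t+j)=Z(t)+O(\beta^2)$ for $j\le\ell$. Using the first estimate, we obtain

$$r_t=p_t+O(\beta^2),\qquad F_t=\frac{p_t}{Z(t)}+\beta p^{\rm fix}U(1-t/T)+O(\beta^2).$$

Here $p_t/Z(t)=p_t-\beta p^{\rm fix}U(t/T)+O(\beta^2)$. Substituting into $2(a+\eta)p_t=b+\eta(r_t+F_t)$ proves the lemma. ∎

*Proof of Proposition 2.* By enlarging $C$, we may assume $T\ge\ell$ and $T^{-3}\le\theta/4$. Let $\mathbf p^\pm$ maximize $V^0$ for $Z^\pm$, and let $m=\lfloor\theta\delta T/4\rfloor$.

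*The optimal curves separate.* For $t\le m$, concavity gives $U^+(1-t/T)\ge U^+(1)-\theta/4$. Also $U^-(1-t/T)\le U^-(1)$ and $|U^+(t/T)-U^-(t/T)|\le\theta/4$. The two brackets in Lemma 5.4 thus differ by at least $\theta/2$. For small $c_1$, we get $p_t^+-p_t^-\ge c\theta^2$ in all but $O(\ell/\theta^3)$ of these rounds. Hence

$$\Delta:=\sum_{t\le m}(p_t^+-p_t^-)^2\ge c\,\theta^5\delta T-C\ell .$$

*Deviations are costly.* We use the maximal inequality of Hardy and Littlewood (1930): for nonnegative $x_0,\dots,x_{T-1}$,

$$\sum_{t=1}^T\Big(\max_{1\le j\le t}\frac{x_{t-1}+\dots+x_{t-j}}j\Big)^2\le4\sum_tx_t^2 .$$

Each row of $W$ is a convex combination of uniform averages over the most recent prices. So $Q(\mathbf d)\le2\|\mathbf d\|_2^2$ for all $\mathbf d\in\mathbb R^T$.

The quadratic part of $V^0$ is $\eta Q(\mathbf d)-(a+\eta)\|\mathbf d\|_2^2$. At a maximizer, the linear part is nonpositive in every feasible direction. Thus, under $Z^\pm$,

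$$V^*-V(\mathbf p)\ge V^0(\mathbf p^\pm)-V^0(\mathbf p)\ge(a-\eta)\|\mathbf p-\mathbf p^\pm\|_2^2 .$$

Regularity gives $\eta\le b-a<a$.

*The markets look alike.* For $j\le t\le m$, the ratios $Z^\pm(j)/Z^\pm(t)$ differ by at most $2T^{-3}/Z^+(t)$. Also $t/Z^+(t)\le T/Z^+(T)\le2T$. By Lemma 2.1(2), any common price history gives reference prices, and hence mean demands, that differ by at most $4T^{-2}$.

The shock density has bounded variation, so the two laws of each observation are at total variation distance $O(T^{-2})$. We can therefore couple the two runs so that their first $m$ prices coincide with probability at least $1/2$. On that event, the squared distances to $\mathbf p^+$ and $\mathbf p^-$ sum to at least $\Delta/2$. The two regrets thus sum to at least $(a-\eta)\Delta/4-O(\ln T)$, where the last term accounts for $r_1$. ∎

### C.3 Missing Proofs for Mixtures of Exponentials

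*Proof of Lemma 5.5(a).* For $\operatorname{Re}z>0$ and $\lambda>0$, we have $|1-e^{-\lambda z}|\le\min\{2,\lambda|z|\}$ and $1-e^{-\lambda}\ge\frac12\min\{1,\lambda\}$. The total mass of $\mu$ is $Z(1)\le1$. So $Z$ extends analytically to the right half-plane with $|Z(z)|\le4|1+z|$, and likewise $Z'$. Thus

$$g(z)=\frac{Z(z)-Z'(z)}{8(1+z)}$$

is bounded by 1 there, and by $\epsilon$ on $[\delta/2,\delta]$.

Let $m=\lfloor\ln(1/\epsilon)/5\rfloor$. The claim is trivial if $m=0$. For $i\in[m]$ put

$$x_i=\frac{\delta(m+i)}{2m},\qquad h_i(z)=\frac{z-x_i}{z+x_i},\qquad P(z)=\sum_ig(x_i)\prod_{j\ne i}\frac{h_j(z)}{h_j(x_i)} .$$

We have $|h_j|\le1$ on the half-plane, and $|h_j(x_i)|\ge|i-j|/(4m)$. Hence

$$|P|\le\epsilon\sum_i\frac{(4m)^{m-1}}{(i-1)!\,(m-i)!}=\epsilon\,\frac{(8m)^{m-1}}{(m-1)!}\le\epsilon(8e)^m\le e^{-m}.$$

The function $g-P$ is bounded by 2 and vanishes at every $x_i$. Applying the Schwarz lemma $m$ times gives $|g-P|\le2\prod_i|h_i|$. Since $|h_i(1)|\le e^{-2x_i}\le e^{-\delta}$, we conclude that

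$$|Z(1)-Z'(1)|=16|g(1)|\le48e^{-m\delta}\le140\,\epsilon^{\delta/5}.\qquad∎$$

*Proof of Lemma 5.5(b).* Let $S$ be a sum of independent exponential random variables with rates $\lambda_0=1/2$ and $\lambda_j=j^2$ for $j\in[m]$. By partial fractions,

$$f(x):=\Pr[S\le8x]=\sum_{j=0}^m\sigma_j(1-e^{-8\lambda_jx}),\qquad\sigma_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

We have $0<\sigma_0\le(1-\pi^2/12)^{-1}<6$ and $\sigma_1<0$. For $j\ge1$,

$$|\sigma_j|=\frac1{2j^2-1}\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le\frac2{j^2}.$$

So $\sum_j|\sigma_j|<10$. Define

$$U^\pm(x)=\frac1{10}\sum_j\max\{\pm\sigma_j,0\}\,(1-e^{-8\lambda_jx}).$$

Both profiles belong to $\mathcal Z_{\rm mix}$ and are at most $\min\{1,8m^2x\}$, and $U^+-U^-=f/10$.

Since $\mathbb ES<4$, Markov's inequality gives $f(1)\ge1/2$. The joint density of the last $m$ exponentials is at most $(m!)^2$, so

$$0\le f(x)\le(m!)^2\,\frac{(8x)^m}{m!}\le(8mx)^m .$$

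This is at most $e^{-m}$ for $x\le1/(22m)$. ∎
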